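# Simplifying the Proof That Watermark Strength and Speculative Sampling Efficiency Are Compatible

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermarking makes the output of a large language model (LLM) traceable, and speculative sampling makes it faster to generate. He et al. (2026) showed that the two can be combined without loss: with pseudorandom acceptance of draft tokens, the output is unbiased, the acceptance rate is optimal, and the watermark strength is maximal. We give a simpler, self-contained proof of their theorem. Unbiasedness and the acceptance rate follow together from the fact that probabilities sum to one. Maximal strength follows from the fact that the output is at least as likely as the pair of tokens that produced it. The proof needs neither the correctness theorem for speculative sampling nor the characterization of the strongest watermarks as degenerate ones. As a result, it also gives a quantitative guarantee for every unbiased watermark.

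## 1 Introduction

As machine-written text spreads, LLM providers need to identify what their models produce. A watermark does this by making each token depend on pseudorandom numbers that a detector can recompute (Aaronson, 2023; Kirchenbauer et al., 2023; Dathathri et al., 2024). Providers also need fast inference. Speculative sampling supplies it by letting a small draft model propose tokens, which the target model accepts or replaces (Leviathan et al., 2023; Chen et al., 2023).

These goals once appeared to conflict. Hu and Huang (2024) proved that one cannot always keep both a prescribed watermarked distribution and the optimal acceptance rate. He et al. (2026) instead measured the strength of a watermark by an expected Kullback–Leibler (KL) divergence, and made the acceptance decision pseudorandom. Their main theorem (Theorem 4.1 in their paper) says that this sampler is unbiased and optimal in both efficiency and strength.

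In this work, we ask how little is needed to prove that theorem. The original proof is elementary, but it treats the three conclusions separately and relies on two other results. One is the correctness of ordinary speculative sampling. The other is that a watermark has maximal strength exactly when it is degenerate, that is, almost surely a point mass. We show that the argument can do without both.

**Contributions.**

- **Simplifying the proof.** We derive the full theorem from one probability computation and one pointwise inequality (Theorem 3.1). The proof invokes no earlier theorem.
- **Removing degeneracy.** Keeping one indicator in the same inequality bounds the loss of strength for an arbitrary unbiased decoder (Theorem 4.1). He et al. list non-degenerate watermarks as an open direction.
- **Shortening the link to detection.** We observe that their theorem on $p$-values, which gives strength its statistical meaning, follows from a classical change of measure without large deviations theory (Theorem 4.2).

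**Paper organization.** Section 2 fixes the definitions and the sampler. Section 3 states the main theorem and compares the two proofs. Section 4 gives the additional results, which the main proof does not use. Related work is in Appendix A. The complete proof of the main theorem is in Appendix B, and the remaining proofs are in Appendix C.

## 2 Preliminaries

We work in the setting of He et al. (2026). The vocabulary $\mathcal W$ is finite, the context is fixed, and pseudorandom variables are modeled as random variables. The entropy of a distribution $\mu$ on $\mathcal W$ is $\mathrm{Ent}(\mu)=-\sum_w\mu(w)\log\mu(w)$.

**Unbiased watermarks.** A decoder $\mathcal S$ turns a distribution $\mu$ and a pseudorandom variable $\zeta$ into a distribution $\mu_\zeta=\mathcal S(\mu,\zeta)$. It is *unbiased* if $\mathbb E[\mu_\zeta]=\mu$ for every $\mu$.

**Definition 2.1 (Watermark strength).** The strength of $\mu_\zeta$ is
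$$\mathsf{WS}(\mu_\zeta)=\mathbb E\big[D_{\mathrm{KL}}(\mu_\zeta\,\|\,\mu)\big].$$
An unbiased decoder has *maximal strength* if $\mathsf{WS}(\mu_\zeta)=\mathrm{Ent}(\mu)$ for every $\mu$.

Equation (3) below shows that no larger value is possible. It also shows that any unbiased decoder returning point masses, such as Gumbel-max, attains this value.

**Speculative sampling with pseudorandom acceptance.** Let $P$ be the target distribution and $Q$ the draft distribution. Define
$$\tau=\mathrm{TV}(Q,P)=\sum_w\big(P(w)-Q(w)\big)_+,\qquad R=\frac{(P-Q)_+}{\tau}.$$
If $\tau=0$, the residual distribution $R$ is never used, and we set $R=P$.

> **Algorithm 1** (one verification step of the sampler of He et al.)
>
> **Given:** $P$, $Q$, a decoder $\mathcal S$, pseudorandom variables $\zeta=(\zeta^D,\zeta^T,\zeta^R)$, and a generator $G$ for which $U=G(\zeta^R)$ is uniform on $(0,1)$.
>
> 1. Given $\zeta$, independently draw a draft $X\sim Q_{\zeta^D}$ and a replacement $Y\sim R_{\zeta^T}$.
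> 2. If $U<\min\{1,P(X)/Q(X)\}$, accept and output $W=X$.
> 3. Otherwise, reject and output $W=Y$.

The original algorithm draws $Y$ only after a rejection. Drawing it in advance does not change the law of $(\zeta,X,W)$. We write $P'_\zeta$ for the law of $W$ given $\zeta$, and $\mathcal A_\zeta(\cdot\mid x)$ for its law given $\zeta$ and $X=x$. When a whole block of drafts is accepted, the full sampler also emits a *bonus* token directly from $P_{\zeta^T}$.

**Definition 2.2 (Sampling efficiency).** The efficiency of a step is
$$\mathsf{SE}(Q_{\zeta^D},\mathcal A_\zeta)=\mathbb E\Big[\sum_w\mathcal A_\zeta(w\mid w)\,Q_{\zeta^D}(w)\Big]=\mathbb P(W=X).$$

If $X\sim Q$ and $W\sim P$, then $\mathbb P(W=X=w)\le\min\{P(w),Q(w)\}$. Hence no unbiased sampler has efficiency above $1-\tau$.

## 3 Simplifying the Main Guarantee

### 3.1 Three Conclusions from Two Observations

**Motivation.** The original proof computes with the random distribution $P'_\zeta$, written out in terms of indicators. We work with the tokens $X,Y,W$ and never need a formula for $P'_\zeta$.

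**Theorem 3.1 (He et al., 2026, Theorem 4.1).** *Let $\mathcal S$ be an unbiased decoder of maximal strength, and let $\zeta^D,\zeta^T,\zeta^R$ be independent. For all $P$ and $Q$, Algorithm 1 satisfies:*

- *(a) **Unbiased output:** $\mathbb E[P'_\zeta(w)]=P(w)$ for all $w\in\mathcal W$.*
- *(b) **Optimal efficiency:** $\mathsf{SE}(Q_{\zeta^D},\mathcal A_\zeta)=1-\mathrm{TV}(Q,P)$.*
- *(c) **Optimal strength:** $\mathsf{WS}(P'_\zeta)=\mathrm{Ent}(P)$.*

*Conclusions (a) and (c) also hold for a bonus token.*

**The two observations.** First, the law of $W$ and the target $P$ both have the form $\min\{P,Q\}+cR$. For $W$, the coefficient $c$ is the rejection probability. For $P$, it is $\tau$. Only one value of $c$ gives total mass one, so (a) and (b) hold at once.

Second, given $\zeta$, the output is at least as likely as the pair $(X,Y)$ that produced it. After taking logarithms, this says that the output falls short of maximal strength by no more than the two inputs together. The inputs do not fall short at all, which gives (c).

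### 3.2 Comparison with the Original Proof

The table lists what each proof requires. Result numbers in the middle column refer to He et al. (2026), whose proof is in their Appendix D.

| Part | Original proof | Proof in Appendix B |
|---|---|---|
| (a) | Expand $P'_\zeta$, average the expansion, and cite the correctness theorem of Chen et al. (2023) | Compare total masses in (1) |
| (b) | Compute a second expectation and use $\sum_w\min\{P(w),Q(w)\}=1-\tau$ | The same comparison |
| (c) | Deduce degeneracy of the inputs from Theorem 3.2, expand $P'_\zeta$ again, and apply the converse direction of Theorem 3.2 | Take logarithms in (2) and apply the one-line identity (3) |

**Remark 3.1.** The ingredients of our proof are standard and are credited in Appendix A. The simplification lies in the steps that disappear: the separate evaluation of the acceptance rate, both expansions of $P'_\zeta$, and the equality case of the entropy bound.

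## 4 Extending the Guarantee

### 4.1 Arbitrary Unbiased Decoders

Some practical decoders, including SynthID with finitely many rounds (Dathathri et al., 2024), do not have maximal strength. For an unbiased $\mu_\zeta$, call $\Delta(\mu_\zeta)=\mathrm{Ent}(\mu)-\mathsf{WS}(\mu_\zeta)$ its *deficit*.

**Theorem 4.1 (Loss of strength).** *Let $\mathcal S$ be any unbiased decoder, and let $\zeta^D,\zeta^T,\zeta^R$ be independent. Then (a) and (b) of Theorem 3.1 hold, and*
$$0\le\Delta(P'_\zeta)\le\Delta(Q_{\zeta^D})+\mathrm{TV}(Q,P)\,\Delta(R_{\zeta^T}).$$
*The upper bound is an equality if $P=Q$ or if $\Delta(Q_{\zeta^D})=0$.*

Thus the deficit of the replacement counts only in proportion to how often a replacement is needed.

### 4.2 Strength and Detection

**Interpretation through $p$-values.** Fix distributions $P_1,P_2,\dots$ with watermarked versions $P_{t,\zeta_t}$, where the $\zeta_t$ are i.i.d. The pairs $(\zeta_t,w_t)$ are independent under each of two laws. Under the null law $\mathbb P_0$, the token $w_t\sim P_t$ is independent of $\zeta_t$. Under $\mathbb P_1$, it has law $P_{t,\zeta_t}$ given $\zeta_t$. Set
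$$Z_t=\log\frac{P_{t,\zeta_t}(w_t)}{P_t(w_t)},\qquad \Lambda_n=\sum_{t\le n}Z_t,\qquad F_n(x)=\mathbb P_0(\Lambda_n\ge x).$$
The likelihood ratio test has $p$-value $p_n=F_n(\Lambda_n)$.

**Theorem 4.2 (Decay of the $p$-value).** *Suppose that $\sup_t\mathbb E_1[Z_t^2]<\infty$ and $\frac1n\sum_{t\le n}\mathsf{WS}(P_{t,\zeta_t})\to D$. Then $-\frac1n\log p_n\to D$ in $\mathbb P_1$-probability. If $D>0$ and $\delta\in(0,1)$, then $\mathbb P_1(p_n\le\alpha)\to0$ as $\alpha\to0$, uniformly over $n\le(1-\delta)\log(1/\alpha)/D$.*

This contains Theorem 3.1 of He et al., who assume that the $Z_t$ are uniformly bounded and apply a non-i.i.d. form of Cramér's theorem.

## 5 Conclusion

We reproved the main theorem of He et al. (2026) by comparing two total masses and taking the logarithm of one inequality. The argument makes no use of degeneracy, so it also quantifies the loss of strength for every unbiased decoder. Like the original theorem, it concerns one step with independent pseudorandom components. It would be useful to know whether equally short arguments cover tree-based verification or biased watermarks.

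## Reproducibility Statement

This paper reports no experiments. All of its results are proved in Appendices B and C.

## A Related Work

**Speculative sampling.** A verification step realizes the classical maximal coupling (Lindvall, 1992), as Sun et al. (2023) pointed out. Splitting the output law into accepted and rejected mass is the starting point of the correctness proofs of Leviathan et al. (2023, Appendix A.1) and Chen et al. (2023). We use the same split. Those proofs evaluate the rejection probability, whereas we leave it unknown and fix it by the familiar device of normalization.

**Watermarking with speculative sampling.** Dathathri et al. (2024) watermark drafts and replacements under separate keys. Pseudorandom acceptance, the strength measure, and the statement of Theorem 3.1 are due to He et al. (2026). Theirs is the only earlier proof of that theorem known to us. Later works study different samplers. Liu et al. (2026) use a keyed Poisson coupling, Sander et al. (2026) reuse the leftovers of exponential races, and Li et al. (2026) verify between watermarked distributions.

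**Information and testing.** Identity (3) is the formula $I(V;\zeta)=H(V)-H(V\mid\zeta)$, which also appears in Theorem 3.2 of He et al. We derive it where it is used. Inequality (2) is a pointwise form of the principle that a function of two variables has entropy at most the sum of theirs (Cover and Thomas, 2006). The method behind Theorem 4.2 belongs to the theory of exact slopes (Bahadur, 1967; Bahadur and Raghavachari, 1972), and we claim no novelty for it.

## B Proof of Theorem 3.1

*Proof.* By construction, $(\zeta^D,X)$, $(\zeta^T,Y)$ and $U$ are independent. By unbiasedness, $X\sim Q$ and $Y\sim R$.

**Parts (a) and (b).** Let $\rho$ be the probability of rejection. A token $w$ is drafted and accepted with probability $\min\{P(w),Q(w)\}$, and $Y$ is independent of the decision. This gives the first line below, and the second is the definition of $R$:
$$
\begin{aligned}
\mathbb P(W=w)&=\min\{P(w),Q(w)\}+\rho\,R(w),\\
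P(w)&=\min\{P(w),Q(w)\}+\tau\,R(w).
\end{aligned}\tag{1}
$$
Summing both lines over $w$ gives $\rho=\tau$. The lines therefore agree, which is (a). A rejected draft has $P(X)<Q(X)$, so $R(X)=0$ and almost surely $X\ne Y$. Hence $\mathbb P(W=X)=1-\rho=1-\tau$, which is (b).

**Part (c).** Given $\zeta$, the pair $(X,Y)$ determines $W$, so
$$1\ \ge\ P'_\zeta(W)\ \ge\ Q_{\zeta^D}(X)\,R_{\zeta^T}(Y).\tag{2}$$
If $\mathbb E[\mu_\zeta]=\mu$ and a token $V$ has law $\mu_\zeta$ given $\zeta$, then $V\sim\mu$, and so
$$\mathsf{WS}(\mu_\zeta)=\mathbb E\log\frac{\mu_\zeta(V)}{\mu(V)}=\mathrm{Ent}(\mu)+\mathbb E\log\mu_\zeta(V).\tag{3}$$
By (3) and maximal strength, each factor on the right of (2) has expected logarithm zero. Thus $\mathbb E\log P'_\zeta(W)=0$. By (a), we may apply (3) to $W$, which gives $\mathsf{WS}(P'_\zeta)=\mathrm{Ent}(P)$.

For a bonus token, $P'_\zeta=P_{\zeta^T}$, so (a) and (c) are the hypotheses on $\mathcal S$. $\qquad\blacksquare$

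## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

*Proof.* The proof of (a) and (b) did not use maximal strength. By (3), $\Delta(\mu_\zeta)=\mathbb E[-\log\mu_\zeta(V)]\ge0$.

Let $B$ be the indicator of rejection. Given $\zeta$, an accepted draft determines the output on its own, so (2) improves to
$$P'_\zeta(W)\ \ge\ Q_{\zeta^D}(X)\,R_{\zeta^T}(Y)^{B}.$$
The variable $B$ has mean $\tau$ and is independent of $(\zeta^T,Y)$. Taking $-\mathbb E\log$ gives the upper bound.

If $P=Q$, then $\tau=0$ and $P'_\zeta=Q_{\zeta^D}$, so equality holds. If $\Delta(Q_{\zeta^D})=0$, then $Q_{\zeta^D}(X)=1$ almost surely, so $\zeta$ determines $X$ and $B$. In that case $P'_\zeta$ is the point mass at $X$ when $B=0$ and is $R_{\zeta^T}$ when $B=1$. The displayed inequality is then an equality. $\qquad\blacksquare$

### C.2 Proof of Theorem 4.2

*Proof.* Under $\mathbb P_1$, the sum $\Lambda_n$ has mean $nD+o(n)$ and variance $O(n)$. By Chebyshev's inequality, $\Lambda_n/n\to D$ in probability.

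Each $Z_t$ is finite $\mathbb P_1$-almost surely, so on the first $n$ pairs $\mathbb P_1$ has density $e^{\Lambda_n}$ with respect to $\mathbb P_0$. Markov's inequality gives $F_n(x)\le e^{-x}$, and hence $-\log p_n\ge\Lambda_n$. This is the lower half of the limit.

For the upper half, note that $\mathbb P_0(p_n\le\alpha)\le\alpha$. Indeed, $\{x:F_n(x)\le\alpha\}$ is an upper half-line, and the null probability that $\Lambda_n$ lies in it is the supremum of $F_n$ there. Changing measure on the event $\{\Lambda_n\le a\}$ gives, for every real $a$,
$$\mathbb P_1(p_n\le\alpha)\le\mathbb P_1(\Lambda_n>a)+e^{a}\alpha.\tag{4}$$
For $\varepsilon>0$, take $a=n(D+\varepsilon)$ and $\alpha=e^{-n(D+2\varepsilon)}$. Both terms on the right tend to zero, which proves the limit.

For the last claim, put $L=\log(1/\alpha)$ and take $a=(1-\delta/2)L$ in (4). The second term is $\alpha^{\delta/2}$. Uniformly over $n\le(1-\delta)L/D$, the mean of $\Lambda_n$ is at most $(1-\delta)L+o(L)$ and its variance is $O(L)$. The first term therefore also tends to zero, by Chebyshev's inequality. $\qquad\blacksquare$
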